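# The Optimal Memory Capacity of Modern Hopfield Models Is $(\Theta(\beta/d))^d$: Storage Beyond Well-Separated Spherical Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many unit-norm patterns a modern Hopfield model can store when the patterns may be chosen freely. In dimension $d$ and at inverse temperature $\beta=\lambda d$, the answer is $(\Theta(\lambda))^d$ for every fixed $\lambda\ge2$ and all large $d$, with absolute constants. Storage is meant in the original sense of Ramsauer et al.: every query in a ball around a pattern converges to a single fixed point in that ball, and the balls are disjoint. The well-separated memory codes of Hu, Wu and Liu have size $(O(\lambda))^{d/2}$, and the Lucibello–Mézard threshold for random patterns has the same form. The optimal exponent is therefore twice the known one, to leading order in $\lambda$. We prove (i) an upper bound for arbitrary patterns, with no separation hypothesis, and (ii) a matching construction in which every pattern is stored although every softmax weight is exponentially small. The construction has retrieval error $O(1/\lambda)$, and we show that this order is necessary.

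## 1 Introduction

This paper concerns the largest number of memories that a Modern Hopfield Model (MHM) can hold. Given patterns $\Xi=[\xi_1,\dots,\xi_M]\in\mathbb R^{d\times M}$ and an inverse temperature $\beta>0$, the model of Ramsauer et al. [2020] has update rule and energy
$$
\mathcal T(x)=\Xi\,\mathrm{Softmax}(\beta\,\Xi^{\mathsf T}x),\qquad
E(x)=\tfrac12\|x\|^2-\tfrac1\beta\log\sum_{\mu}e^{\beta\langle\xi_\mu,x\rangle}. \tag{1.1}
$$
A query is answered by iterating $\mathcal T$. The Kernelized Hopfield Model (KHM) of Wu et al. [2024] runs the same dynamics in a linear feature space. Our results apply to it with $d$ equal to the feature dimension (Appendix B.2).

Hu, Wu and Liu [2024] asked for the capacity of the best arrangement of memories. They call a spherical code a *memory code* if it satisfies the well-separation condition, under which each pattern dominates the softmax near itself. Their Proposition 2.1 states that the largest memory code has size $\asymp c^d$ for some $c>1$. This leaves the base $c$ undetermined. It also gives no upper bound for memory sets that are not well separated.

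The best lower bound we know of comes from random patterns. For $\beta=\lambda d$, Lucibello and Mézard [2024] use statistical mechanics to locate their retrieval threshold at $M=e^{\alpha_{\rm rand}(\lambda)d}$, where
$$
\alpha_{\rm rand}(\lambda)=\lambda-\max_{|t|<1}\Big\{\lambda t+\tfrac12\log(1-t^2)\Big\}=\tfrac12\log\lambda+O(1)\qquad(\lambda\ge2). \tag{1.2}
$$
This is the load at which the target pattern stops dominating the softmax.

We show that storage does not require domination. Our patterns approximately satisfy a common family of periodic constraints. The softmax averages over exponentially many of them, but a weak trace of the constraints survives the averaging and pulls every nearby query back toward its pattern.

**Contributions.**

- **Optimal Capacity.** The optimal capacity $M^\star$ satisfies $\frac1d\log M^\star=\log\lambda+O(1)$ for large $d$ (Theorem 2.1). This identifies the base of the exponential up to an absolute factor. It doubles the leading term of (1.2) and of the bound for memory codes.
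- **A Converse without Separation.** The upper bound holds in every dimension and for every memory set (Proposition 2.1). It also shows that the doubling requires a retrieval error of order $1/\lambda$. In particular, it is impossible under the vanishing-error criterion of Lucibello and Mézard.
- **Worst-Case Error Correction.** Our construction shrinks any perturbation of norm $K\varepsilon$ to an error $O(\varepsilon)$, for an arbitrarily large constant $K$, in a number of steps independent of $d$ (Theorem 3.1). It meets the sphere-packing bound up to a factor $C^d$ over a range of basin radii (Corollary 3.1).

**Organization.** Section 2 defines capacity and states the main theorem. Section 3 gives the construction, and Section 4 concludes. Appendix A reviews related work, Appendix B compares definitions, and Appendix C contains the proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $B(x,r)$ for a closed ball, and $\hat x=x/\|x\|$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute and may change from line to line. A term $o(1)$ tends to zero as $d\to\infty$ with all other parameters fixed, uniformly over the points considered. For a measure $P$ we put
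$$
\Lambda_P(x)=\tfrac1\beta\log\int e^{\beta\langle x,\xi\rangle}P(d\xi).
$$
The *tilt* of $P$ by $x$ is the probability measure proportional to $e^{\beta\langle x,\xi\rangle}P(d\xi)$. Its mean is $\nabla\Lambda_P(x)$ and its covariance is $\nabla^2\Lambda_P(x)/\beta$. Identifying $\Xi$ with its counting measure, we have $\mathcal T=\nabla\Lambda_\Xi$.

## 2 Main Theory

We first bound what well-separation can achieve, and then state the optimal capacity.

**Assumption 1.** All patterns have unit norm, and $\beta=\lambda d$ with $\lambda\ge2$.

### 2.1 Storage and the Limit of Memory Codes

**Definition 2.1 (Pattern Storage [Ramsauer et al., 2020, Definition 1]).** The set $\Xi$ is *stored* if there are pairwise disjoint balls $S_\mu$ of positive radius, centered at the patterns $\xi_\mu$, with the following property. Each $S_\mu$ contains a fixed point $x_\mu^\star$ such that $\mathcal T^k(x)\to x_\mu^\star$ for every $x\in S_\mu$. The *retrieval error* of $\xi_\mu$ is $\|x_\mu^\star-\xi_\mu\|$.

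**Definition 2.2 (Optimal Memory Capacity).** $M^\star(d,\beta)$ is the largest size of a stored set $\Xi\subset\mathbb S^{d-1}$.

**Definition 2.3 (Memory Code [Hu, Wu and Liu, 2024]).** Let $R$ be half the minimum distance of $\Xi$. The set $\Xi$ is a *memory code* if
$$
1-\max_{\nu\ne\mu}\langle\xi_\mu,\xi_\nu\rangle\ \ge\ \frac1\beta\log\frac{2(M-1)}{R}\qquad\text{for all }\mu. \tag{2.1}
$$

Since $R\le1$, condition (2.1) forces $M\le1+e^{2\beta}/2$. Exponentially large memory codes therefore need $\beta$ at least proportional to $d$, which explains the scaling in Assumption 1.

**Lemma 2.1 (Size of Memory Codes).** Every memory code has $M\le(1+\sqrt{2\lambda})^d$.

*Proof.* We may assume $M>e^d$. Then the right side of (2.1) exceeds $1/\lambda$, so the balls of radius $1/\sqrt{2\lambda}$ around the patterns are disjoint. Comparing volumes gives the claim. ∎

### 2.2 Optimal Memory Capacity

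Definition 2.1 allows arbitrarily small balls, so a volume argument alone does not bound $M^\star$. The next result supplies a bound. It assumes neither stability nor convergence.

**Proposition 2.1 (Converse).** Let $\Xi\subset\mathbb S^{d-1}$ be finite. Let $I$ index patterns that are centers of pairwise disjoint balls, each containing a fixed point $x_\mu^\star$. Then:

1. $|I|\le(C\lambda)^d$.
2. If $1/d\le a\le1$ and $\|x_\mu^\star-\xi_\mu\|\le a/\lambda$ for all $\mu\in I$, then $|I|\le(C\lambda^{1/2+Ca})^d$.

*Proof Sketch.* At a fixed point near the sphere, the softmax distribution has small variance, so a few samples from it locate the fixed point. Fano's inequality then limits the number of such fixed points at every scale. Appendix C.2 gives the proof. ∎

**Theorem 2.1 (Optimal Memory Capacity).** There are absolute constants $c,C>0$ such that, for every $\lambda\ge2$ and all $d\ge d_0(\lambda)$,
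$$
(c\lambda)^d\ \le\ M^\star(d,\lambda d)\ \le\ (C\lambda)^d .
$$

*Proof.* The upper bound is Proposition 2.1. For $\lambda$ above an absolute constant, the lower bound is Theorem 3.1 below with $K=K_0$ and $\varepsilon=1/\lambda$. For the remaining $\lambda$, decrease $c$ and use $M^\star\ge1$. ∎

For large $\lambda$, the optimal capacity is thus the square of the bound in Lemma 2.1, up to a factor $C^d$. In particular, well-separation is not necessary for storage.

## 3 Memory Sets That Attain the Optimal Capacity

We describe the construction and its guarantee, and then consider a prescribed basin radius.

### 3.1 Memories from Periodic Constraints

Fix a large constant $K$ and an accuracy $\varepsilon\ge1/\lambda$. Set
$$
n'=\lceil d/\lambda\rceil,\qquad n=d-n',\qquad L=100n,\qquad s=\frac1{K^2\varepsilon\sqrt\lambda},
$$
$$
b=\frac{\lambda-1}{\lambda^2},\qquad t_*=\sqrt{1-\frac1{4\lambda^2}-b},\qquad \delta=\frac b{t_*^2},\qquad \rho=\sqrt2\,\delta t_*,\qquad v=\frac{1-\delta}{\beta}.
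$$
Note that $n/\beta\to b$. Let $\varphi\ge0$ be a smooth, even, $2\pi$-periodic function of mean one, supported in $[-K^{-2},K^{-2}]+2\pi\mathbb Z$. Its Fourier coefficients satisfy $\varphi_0=1$, $\varphi_1\ge\frac12$ and $|\varphi_k|\le1$.

**Algorithm 1 (Construction of the memory set).**

1. Draw $A\in\mathbb R^{L\times n}$ with independent $\mathcal N(0,1/n)$ entries and rows $a_j$. Put
$$w(\gamma)=\prod_{j=1}^L\varphi\big(s\langle a_j,\gamma\rangle/\sqrt v\big).$$
2. Let $P$ be the image of $w(\gamma)\,\mathcal N(0,vI_n)(d\gamma)\otimes\mathrm{Unif}(\mathbb S^{n-1})(du)$ under $(\gamma,u)\mapsto\zeta=\gamma+\rho u$.
3. Let $Q$ be the normalized restriction of $P$ to the shell $\mathcal S=\{1-\frac1{2\lambda^2}\le\|\zeta\|^2\le1\}$.
4. Let $\pi$ be the law of $\xi=(\zeta,\sqrt{1-\|\zeta\|^2}\,u')\in\mathbb S^{d-1}$, where $\zeta\sim Q$ and $u'$ is independent and uniform on $\mathbb S^{n'-1}$.
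5. Draw $N$ independent samples from $\pi$, with $N$ as in Appendix C.5. Discard each sample that lies within $2K^2\varepsilon$ of an earlier sample, and output the rest.

The Gaussian factor almost cancels the quadratic term of the energy. The summand $\rho u$ creates an attracting sphere of radius $t_*$, and the last $n'$ coordinates normalize the patterns. The weight $w$ creates the individual attractors. Its contribution to the energy is governed by
$$
W_s(\theta)=\mathbb E\prod_{j=1}^L\varphi\big(\theta_j+s\langle a_j,G\rangle\big),\qquad G\sim\mathcal N(0,I_n),\quad\theta\in\mathbb R^L .
$$
Using many more constraints than dimensions is what makes the basins contain large balls. It also makes the factors of $W_s$ strongly dependent. The next lemma shows that $\log W_s$ nevertheless behaves like a small multiple of $\sum_j\cos\theta_j$.

**Lemma 3.1 (Smoothed Constraints).** Fix $s\ge s_0(\varphi)$ and put $z=2\varphi_1e^{-s^2/2}$. With probability $1-o(1)$ over $A$, the following holds for all $\theta\in\mathbb R^L$:

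1. $|\log W_s(\theta)|\le e^{-s^2/3}n$.
2. $\nabla^2\log W_s(\theta)=-z\,(\mathrm{diag}(c_1,\dots,c_L)+\mathcal E)$, where
$$\|\mathcal E\|\le1/s,\qquad \max_j|c_j|\le2,\qquad \sum_j|c_j-\cos\theta_j|=O(L/s).$$

*Proof Sketch.* We write the product as an average of products over sparse random sets of constraints. A sparse set of rows of $A$ is nearly orthonormal, so each of its factors can be smoothed separately. The Brascamp–Lieb inequality controls the remaining dependence. Appendix C.3 gives the proof. ∎

**Theorem 3.1 (Achievability).** There are absolute constants $K_0\ge C_0\ge1$ such that every $K\ge K_0$ admits $c_K>0$ with the following property. Suppose that
$$
\frac1\lambda\le\varepsilon\le\frac{c_K}{\sqrt{\lambda\log\lambda}} .
$$
Then, with probability $1-o(1)$, Algorithm 1 outputs a set $\Xi$ of at least $(c_K/\varepsilon)^d$ patterns, at pairwise distances above $2K^2\varepsilon$, such that:

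1. For each $\xi\in\Xi$, all trajectories starting in $B(\xi,K\varepsilon)$ converge to the same fixed point, which lies in $B(\xi,C_0\varepsilon)$. In particular, $\Xi$ is stored.
2. These trajectories never leave $B(\xi,K^2\varepsilon)$. They lie in $B(\xi,C_0\varepsilon)$ from time $\exp(1/(\lambda\varepsilon^2))$ on.
3. At every query in the unit ball, every softmax weight is at most $e^{-d}$.

*Proof.* See Appendices C.4 to C.6. ∎

### 3.2 Impact of the Basin Radius

Let $M^\star(d,\beta;r)$ be the capacity when all balls in Definition 2.1 must have radius at least $r$.

**Corollary 3.1.** If $0<r\le c/\sqrt{\lambda\log\lambda}$ and $d\ge d_0(\lambda,r)$, then
$$
\big(c\min\{\lambda,1/r\}\big)^d\le M^\star(d,\lambda d;r)\le\big(C\min\{\lambda,1/r\}\big)^d .
$$

*Proof.* For the upper bound, combine Proposition 2.1 with the volume bound $(1+1/r)^d$. For the lower bound, argue as in Theorem 2.1 with $\varepsilon=\max\{1/\lambda,r\}$. ∎

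In this range the capacity follows the sphere-packing bound until the radius falls to order $1/\lambda$. Smaller basins gain at most a factor $C^d$.

## 4 Discussion and Conclusion

The optimal capacity of MHMs and KHMs is $(\Theta(\beta/d))^d$. This supports the view of Hu, Wu and Liu [2024] that capacity is a spherical-code quantity, but at a different scale. The relevant minimum distance is of order $d/\beta$, whereas well-separation of exponentially many patterns requires order at least $\sqrt{d/\beta}$.

**Does a Diffuse Softmax Indicate Failed Retrieval?** A fixed point whose softmax is spread over many patterns is usually classed as metastable. Theorem 3.1(3) shows that this test can reject every memory of a network that stores all of them.

**Limitations.** The base is determined only up to an absolute factor. Our lower constant is very small, so the gain over random patterns appears only for very large $\lambda$. The lower bound takes $d\to\infty$ at fixed $\lambda$. At full capacity, our bound on the retrieval time is $e^{\lambda}$ steps, so the result concerns iterated retrieval and not a single attention layer. Finally, the patterns are designed. We do not show that a given data set can be mapped to them by a linear feature map.

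# Appendix

## A Related Works

**Capacity of Dense Associative Memories.** Krotov and Hopfield [2016] and Demircigil et al. [2017] obtained polynomial and exponential capacities for binary patterns. Ramsauer et al. [2020] proved an exponential lower bound for (1.1). Lucibello and Mézard [2024] derived (1.2), and Petrova et al. [2026] extended that analysis to thermal noise. Spherical codes enter capacity bounds in Hu, Wu and Liu [2024] and, for sparse updates, in Santos et al. [2024]. These analyses of the continuous model all rely on the target pattern dominating the update. In a different architecture, Karbasi et al. [2013] gain capacity from patterns that obey shared linear constraints.

**Modes of Gaussian Mixtures.** For unit-norm patterns, $e^{-\beta E}$ is proportional to a Gaussian mixture. Kashyap and Krishnapur [2020] showed by Poisson summation that a mixture on a very fine grid keeps exponentially shallow modes. In fixed dimension, their number is the square of what separated components give. See also Polyanskiy and Wu [2020]. This is the closest precedent for our mechanism, and the idea of exploiting such ripples is theirs. Their centers fill a cube, and modes are obtained only for an inner part of the grid. We need every center to lie on the sphere and to have a whole ball in its basin, with a loss of only $C^d$.

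**Techniques.** Relating local metric entropy to estimation through Fano's inequality is standard in statistics [Yang and Barron, 1999]. Splitting a Gaussian so that a log-concave integral remains is used by Bauerschmidt and Bodineau [2019]. Step 5 of Algorithm 1 is the usual expurgation of a random code.

## B More Discussions

### B.1 The Definition of Storage

Definition 2.2 of Hu, Wu and Liu [2024] asks that $\mathcal T$ map each ball $B(\xi_\mu,R)$ into itself, where $R$ is exactly half the minimum distance. Read literally, this cannot hold for all patterns when $M\ge3$.

To see this, take a closest pair, with inner product $a$ and midpoint $x$. Their two balls meet only at $x$, so $x$ would be a fixed point. Both members of the pair have inner product $\|x\|^2=(1+a)/2$ with $x$. Every other pattern has inner product at most $a<\|x\|^2$ with $x$. Hence $\langle\mathcal T(x),x\rangle<\|x\|^2$, a contradiction.

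We therefore use the original definition of Ramsauer et al. Our construction still provides invariant neighborhoods. By Theorem 3.1(2), the union of the trajectories from $B(\xi,K\varepsilon)$ is mapped into itself and lies inside $B(\xi,R)$.

### B.2 Kernelized Models

Let $\Phi$ be a linear map onto $\mathbb R^{D_\Phi}$ with $\Phi(\Xi)\subset\mathbb S^{D_\Phi-1}$. The KHM update is $\mathcal T_\Phi(x)=\Xi\,\mathrm{Softmax}(\beta\,\Phi(\Xi)^{\mathsf T}\Phi(x))$. By linearity, $\Phi(\mathcal T_\Phi(x))$ is the update (1.1) with patterns $\Phi(\Xi)$, applied to $\Phi(x)$. The optimal capacity in feature space, over all $\Xi$ and $\Phi$, is thus $M^\star(D_\Phi,\beta)$.

## C Proofs of Main Text

### C.1 Standard Facts

**(F1) Gaussian matrices.** The singular values of an $m\times k$ standard Gaussian matrix, $k\le m$, lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. Let $A_J$ denote the rows of $A$ indexed by $J$. By a union bound, for each fixed $\eta<1/100$, with probability $1-o(1)$,
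$$
50I\preceq A^{\mathsf T}A\preceq200I,\qquad \max_{|J|\le\eta L}\|A_JA_J^{\mathsf T}-I\|\le C\sqrt{\eta\log(1/\eta)} .
$$

**(F2) Marginals.** A density proportional to $e^{-H}$ on a convex set, with $\nabla^2H\succeq\frac12I$, satisfies $\mathrm{Var}f\le2\,\mathbb E\|\nabla f\|^2$ [Brascamp and Lieb, 1976]. Suppose that $\|\nabla^2U(x,y)\|\le a\le\frac12$. Let $\bar U(x)$ be the logarithm of the standard Gaussian integral of $e^{U(x,y)}$ over $y$ in a fixed convex set, and let $\langle\cdot\rangle$ be the associated average. Then $\nabla^2\bar U=\langle\nabla_x^2U\rangle+\mathrm{Cov}(\nabla_xU)$, so
$$
\|\nabla^2\bar U-\langle\nabla_x^2U\rangle\|\le2a^2 .
$$

**(F3) Concentration** [Boucheron et al., 2013]. If a probability measure has density at most $e^a$ with respect to a standard Gaussian, then the two means of any $1$-Lipschitz function differ by at most $\sqrt{2a}$. Also, let $Y_1,\dots,Y_N$ be i.i.d. with $|Y_k|\le H$ and $\mathbb E|Y_k|\le1$. By Bernstein's inequality, for $a\le1$ their average is within $a$ of its mean except with probability $2e^{-Na^2/(4H)}$.

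**(F4) The sphere.** Let $u$ be uniform on $\mathbb S^{n-1}$. A cap of chordal radius $r\le1$ has measure between $(cr)^{n-1}$ and $(Cr)^{n-1}$. The function $m_n(a)=\frac{d}{da}\log\mathbb Ee^{au_1}$ is increasing, and $0\le m_n(a)\le\min\{1,a/n\}$ for $a\ge0$. Under the weight $e^{nau_1}$, the density of $u_1$ is proportional to $e^{nat}(1-t^2)^{(n-3)/2}$. By Laplace's method, $u_1$ concentrates exponentially fast at
$$
m(a)=\frac{2a}{1+\sqrt{1+4a^2}},
$$
and $n\,\mathrm{Var}(u_1)\to m'(a)$, locally uniformly in $a>0$. Thus $m_n(n\,\cdot)\to m$ in $C^1_{\rm loc}$.

### C.2 Proof of Proposition 2.1

Let $p_x$ be the softmax distribution on $\Xi$ at $x$, and put
$$
\mathcal F_r=\{x:\ \mathcal T(x)=x,\ 1-\|x\|^2\le2r\}.
$$
For $x\in\mathcal F_r$, the distribution $p_x$ has mean $x$ and total variance $1-\|x\|^2\le2r$. The average of $k$ samples from $p_x$ therefore has mean squared error at most $2r/k$. For fixed points $x,y$,
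$$
\mathrm{KL}(p_x\|p_y)+\mathrm{KL}(p_y\|p_x)=\beta\langle x-y,\mathcal T(x)-\mathcal T(y)\rangle=\beta\|x-y\|^2 . \tag{C.1}
$$

**Step 1: Halving the scale.** Let $\mathcal C(r,h)$ be the least number of balls of radius $h$ that cover $\mathcal F_r$. Consider $N$ points of $\mathcal F_r$ in one such ball, at pairwise distances above $h/2$. By Markov's inequality, $k=\lceil64r/h^2\rceil$ samples identify which of them generated the samples with probability at least $\frac12$. Fano's inequality and (C.1) give $\frac12\log N\le4k\beta h^2+\log2$. A maximal separated set is a net, so
$$
\mathcal C(r,h/2)\le\mathcal C(r,h)\,e^{C(1+\beta r+\beta h^2)}. \tag{C.2}
$$

**Step 2: The smallest scale.** Let $x,y\in\mathcal F_r$ be at distance $h>0$. With $k=\lceil32r/h^2\rceil$ samples, they can be distinguished with both error probabilities at most $\frac14$. Pinsker's inequality gives $k\beta h^2\ge\frac12$, and hence $\beta(32r+h^2)\ge\frac12$. If $r\le1/(128\beta)$, then $h\ge1/(2\sqrt\beta)>2r$. In that case a ball of radius $r$ contains at most one point of $\mathcal F_r$.

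**Step 3: Counting.** Put $h_j=2^{-j}/\lambda$ and $j_*=\lceil\log_2(128d)\rceil$. For $0\le j\le j_*$, iterating (C.2) gives
$$
\mathcal C(h_j,h_j)\le\mathcal C(h_j,h_0)\,e^{C(j+j2^{-j}d+d)}\le C^d\,\mathcal C(h_j,h_0).
$$
Let $r_\mu=\|x_\mu^\star-\xi_\mu\|$, so that $x^\star_\mu\in\mathcal F_{r_\mu}$. We split $I$ according to $r_\mu$.

- By volume, at most $(1+\lambda)^d$ indices have $r_\mu>h_0$.
- Let $j<j_*$ and $h_j/2<r_\mu\le h_j$. If $x_\mu^\star\in B(x,h_j)$, then $B(\xi_\mu,h_j/2)\subset B(x,5h_j/2)$. These small balls are disjoint, so there are at most $5^d\mathcal C(h_j,h_j)$ such indices.
- The fixed points are distinct. By Step 2, at most $\mathcal C(h_{j_*},h_{j_*})$ indices have $r_\mu\le h_{j_*}$.

Since $\mathcal C(h_j,h_0)\le(3\lambda)^d$, the first claim follows.

In the second claim, the first class is empty and only scales $h_j\le2a/\lambda$ occur. Start from a cover of the unit ball by at most $(3\sqrt\lambda)^d$ balls of radius $2^i/\lambda\in[\lambda^{-1/2},2\lambda^{-1/2})$. Applying (C.2) $i=O(\log\lambda)$ times gives
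$$
\mathcal C(h_j,h_0)\le(3\sqrt\lambda)^d\exp\big(C(1+ad)\log\lambda+Cd\big).
$$
As $ad\ge1$, this proves the second claim. ∎

### C.3 Proof of Lemma 3.1

Put $\eta=e^{-s/4}$ and $\tau=ze^s$. Throughout, $s$ is sufficiently large.

**Step 1: Random sparsification.** Fix a smooth nondecreasing function $\chi_0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $g\sim\mathcal N(0,I_L)$, and define
$$
\chi(a)=\frac{\chi_0(a-\sqrt s)}{\mathbb E\chi_0(g_1-\sqrt s)},\qquad h(a)=(a-\sqrt s+2)_+,\qquad \mathcal G=\Big\{g:\sum_jh(g_j)\le\eta L\Big\}.
$$
The set $\mathcal G$ is convex. Gaussian tail estimates give
$$
|\chi|,|\chi'|,|\chi''|\le e^s,\qquad \mathbb Ee^{h(g_1)}\le1+\eta/2,\qquad \mathbb E[\chi(g_1)e^{h(g_1)}]\le3e^3 .
$$
For the last bound, the region $g_1\le\sqrt s+1$ contributes at most $e^3$. Beyond that point the overshoot is stochastically dominated by an exponential variable of rate $2$, so the rest contributes at most $2e^3$. By the exponential Markov inequality, for every $J\subset[L]$,
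$$
\mathbb E\Big[\mathbf 1_{g\notin\mathcal G}\prod_{j\in J}\chi(g_j)\Big]\le e^{-\eta L/2}(3e^3)^{|J|}. \tag{C.3}
$$
Define
$$
Z(g,\theta)=\mathbb E_G\prod_j\Big[1+\chi(g_j)\big(\varphi(\theta_j+s\langle a_j,G\rangle)-1\big)\Big].
$$
The variables $\chi(g_j)$ are independent with mean one, so $W_s=\mathbb E_gZ$. Write $W_s=W^{\rm in}+W^{\rm out}$, according to whether $g\in\mathcal G$.

**Step 2: $W^{\rm out}$ is small.** Expand $Z$ in its Fourier series in $\theta$. By (C.3), the function $W^{\rm out}$, its gradient and its Hessian have norm at most $e^{-\eta L/2}\Sigma$, where
$$
\Sigma=\sum_{m\in\mathbb Z^L}e^{-s^2\|A^{\mathsf T}m\|^2/2}\prod_{j:\,m_j\ne0}3e^3(1+m_j^2)|\varphi_{m_j}| .
$$
Let $B=3e^3\sum_{k\ne0}(1+k^2)|\varphi_k|<\infty$. Since $A^{\mathsf T}m\sim\mathcal N(0,\|m\|^2I/n)$, grouping by support size gives
$$
\mathbb E_A\Sigma\le\sum_{k=0}^L\binom LkB^k(1+s^2k/n)^{-n/2}.
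$$
The terms with $k\le n/s^2$ sum to at most $(1+Be^{-s^2/4})^L$. A term with $k=xn>n/s^2$ is at most
$$
\exp\Big(n\big[x\log(100eB/x)-\tfrac12\log(1+s^2x)\big]\Big).
$$
If $x\le1/s$, the first summand in the bracket tends to $0$ as $s\to\infty$, while $\frac12\log(1+s^2x)\ge\frac12\log2$. If $x>1/s$, the first summand is at most $100B$, while $\frac12\log(1+s^2x)\ge\frac12\log s$. Each such term is therefore at most $1$.

By Markov's inequality, $\Sigma\le e^{\eta L/4}$ with probability $1-o(1)$. On this event,
$$
|W^{\rm out}|,\ \|\nabla W^{\rm out}\|,\ \|\nabla^2W^{\rm out}\|\le e^{-\eta L/4}. \tag{C.4}
$$

**Step 3: A positive representation on $\mathcal G$.** For $g\in\mathcal G$, the set $J=\{j:g_j>\sqrt s-1\}$ has at most $\eta L$ elements. Off $J$, the factors $\chi(g_j)$ vanish in a neighborhood of $g$. We may therefore hold $J$ fixed when differentiating.

By (F1), $\|A_JA_J^{\mathsf T}-I\|\le s^{-4}$. Hence $sA_JG$ has the law of $s\sqrt{1-s^{-4}}\,Y+S_Jy$, where $Y,y$ are independent standard Gaussian vectors in $\mathbb R^J$ and
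$$
S_J=s\big(A_JA_J^{\mathsf T}-(1-s^{-4})I\big)^{1/2},\qquad\|S_J\|\le2/s .
$$
Integrating out $Y$ replaces $\varphi-1$ by
$$
\tilde\varphi(a)=\sum_{k\ne0}\varphi_k\,e^{-(1-s^{-4})s^2k^2/2}e^{ika}=z\big(\cos a+O(s^{-2})\big).
$$
This estimate also holds after one or two derivatives. Thus
$$
Z(g,\theta)=\mathbb E_y\,e^{U},\qquad U=\sum_{j\in J}f\big(g_j,\theta_j+(S_Jy)_j\big),\qquad f(a,a')=\log\big(1+\chi(a)\tilde\varphi(a')\big).
$$
The function $f$ and its first and second derivatives are $O(\tau)$. It follows that $|U|=O(\tau L)$, and that the Hessian of $U$ in $(g,\theta,y)$ has norm $O(\tau)$. Moreover,
$$
\partial_{a'}^2f=-z\chi(a)\big(\cos a'+O(s^{-2})\big)+O(\tau^2). \tag{C.5}
$$
By (C.3), $\mathbb P(\mathcal G)=1-o(1)$. Hence $|\log W^{\rm in}|=O(\tau L)$ and $\|\nabla\log W^{\rm in}\|=O(\tau\sqrt L)$. Since $\tau/\eta\to0$ as $s\to\infty$, (C.4) shows that $\log W_s-\log W^{\rm in}$ and its first two derivatives are $o(1)$. This proves the first claim.

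**Step 4: The Hessian.** Let $\langle\cdot\rangle$ denote the following average. Draw $g$ with density proportional to $\mathbf 1_{\mathcal G}Z(g,\theta)$, and then draw $y$ with density proportional to $e^U$. Both densities are relative to the standard Gaussian, and both are at most $e^{O(\tau L)}$.

Apply (F2) to the integral over $y$. This shows that $\log Z$ has Hessian $O(\tau)$ in $(g,\theta)$, so (F2) applies again to the integral over $g\in\mathcal G$. The two applications give
$$
\nabla^2\log W^{\rm in}=\langle\nabla^2_\theta U\rangle+O(\tau^2).
$$
Define $c_j=\langle\chi(g_j)\cos(\theta_j+(S_Jy)_j)\rangle$, where the integrand is zero if $j\notin J$.

Condition on all coordinates of $g$ except $g_j$. The allowed values of $g_j$ include $(-\infty,\sqrt s-2]$. The function $\log Z$ varies by $O(\tau)$ over the allowed values, since $\chi$ is constant on each side of an interval of length one. Hence, for every $j$,
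$$
\langle\chi(g_j)\rangle\le\frac{e^{O(\tau)}}{\mathbb P(g_1\le\sqrt s-2)}\le1+\frac1s . \tag{C.6}
$$
Thus $|c_j|\le2$. By (C.5), the claimed decomposition holds with $\|\mathcal E\|=O(s^{-2}+\tau^2/z)+o(1)\le1/s$.

The functions $g\mapsto\sum_j\chi(g_j)$ and $y\mapsto\sum_j\chi(g_j)|(S_Jy)_j|$ are $e^s\sqrt L$-Lipschitz. Their Gaussian means are $L$ and at most $\frac2s\sum_j\chi(g_j)$, respectively. By (F3), the changes of measure move these means by $O(e^s\sqrt\tau L)\le L/s$. Together with (C.6), this gives
$$
\sum_j|c_j-\cos\theta_j|\le\sum_j\big|\langle\chi(g_j)\rangle-1\big|+\sum_j\big\langle\chi(g_j)|(S_Jy)_j|\big\rangle=O(L/s).\qquad∎
$$

### C.4 Proof of Theorem 3.1: The Continuous Model

Put $\iota=e^{-s^2/100}$ and $\kappa=s^2z$. The hypothesis gives $s^2\ge(\log\lambda)/(K^4c_K^2)$. By taking $c_K$ small, we may assume that $\lambda$, $s$ and $1/\varepsilon$ exceed any given function of $K$, and that
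$$
e^{-s^2/2}\le\kappa\le\iota\le\lambda^{-10}.
$$
Then $\delta$, $\rho$ and $1-t_*$ are all of order $1/\lambda$. Fix a matrix $A$ that satisfies Lemma 3.1 for both $s$ and $s/2$, and satisfies (F1) for a small absolute $\eta$.

Let $P^0$ and $Q^0$ be the rotation-invariant measures obtained by replacing $w$ with $1$. Completing the square gives
$$
\Lambda_P=\Lambda_{P^0}+V,\qquad V(x)=\tfrac1\beta\log W_s(\Omega Ax),\qquad\Omega=s\sqrt{(1-\delta)\beta}.
$$
Also $\nabla\Lambda_{P^0}(x)=(1-\delta)x+\rho\,m_n(\beta\rho\|x\|)\hat x$. Define
$$
\psi(t)=1-\delta+\frac{4\delta}{1+\sqrt{1+8t^2/t_*^2}},\qquad\ell(t)=t\psi(t),\qquad F(x)=\psi(\|x\|)\,x+\nabla V(x).
$$
By (F4), $\nabla\Lambda_P=F+o(1)$ in $C^1$ on $\frac12\le\|x\|\le2$. The function $\psi$ is decreasing, $\ell(t_*)=t_*$, and $\ell'(t_*)=1-2\delta/3$. Since $(1-\ell'(t))/\delta$ depends only on $t/t_*$, there is a small absolute constant $c_1\le1/10$ such that
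$$
|\ell(t)-t_*|\le(1-\delta/2)|t-t_*|\qquad\text{for }|t-t_*|\le3c_1. \tag{C.7}
$$

Call $y=\gamma/(1-\delta)$ an *anchor* if $w(\gamma)>0$.

**Lemma C.1 (Restoring Force).** We have $\|\nabla^2V\|=O(\kappa)$ everywhere. At every anchor $y$,
$$
\|\nabla V(y)\|=O(\kappa\varepsilon),\qquad\nabla^2V\preceq-\kappa I\ \text{ on }B(y,K^{3/2}\varepsilon).
$$

*Proof.* By Lemma 3.1,
$$
\nabla^2V=-(1-\delta)\kappa\,A^{\mathsf T}(\mathrm{diag}(c_j)+\mathcal E)A,
$$
which gives the first bound. Note that $\Omega/\sqrt n$ is within a factor $2$ of $1/(K^2\varepsilon)$.

At an anchor, $\Omega Ay$ is congruent modulo $2\pi\mathbb Z^L$ to a vector of norm at most $K^{-2}\sqrt L$. The function $\log W_s$ is even and periodic, so its gradient vanishes on $2\pi\mathbb Z^L$. Its Hessian has norm at most $3z$. Therefore $\|\nabla V(y)\|=O(\Omega zK^{-2}\sqrt L/\beta)=O(\kappa\varepsilon)$.

On $B(y,K^{3/2}\varepsilon)$, the vector $\Omega Ax$ is congruent to some $\theta$ with $\|\theta\|^2=O(L/K)$. Hence $\sum_j|c_j-1|=O(L/K)$, and $J=\{j:c_j<\frac12\}$ has $O(L/K)$ elements. For $K\ge K_0$, (F1) gives $\|A_J\|^2\le2$. Thus
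$$
A^{\mathsf T}(\mathrm{diag}(c_j)+\mathcal E)A\succeq\tfrac12A^{\mathsf T}A-\tfrac52A_J^{\mathsf T}A_J-\tfrac{200}sI\succeq19I.\qquad∎
$$

Next we control the restriction to the shell. For $i=1,2$, let $\mathcal A_i=\{x\in\mathbb R^n:|\|x\|-t_*|\le i\lambda^{-3}\}$. Write $\Lambda_{Q^0}(x)=\Psi_0(\|x\|)$. The function $\Psi_0$ is convex and $1$-Lipschitz.

**Lemma C.2 (Restriction to the Shell).**

1. $|\Lambda_Q(x)-\Psi_0(\|x\|)|\le\iota^2$ for $\|x\|\le1.4$, and $Q\le e^d\|\varphi\|_\infty^LQ^0$.
2. $\nabla\Lambda_Q=F+o(1)$ in $C^1(\mathcal A_2)$.
3. $|\Psi_0'(t)-t_*|\le(1-\delta/2)|t-t_*|+o(1)$ for $|t-t_*|\le3c_1$.

*Proof.* Let $\tilde w$ be a translate of $w$, or the constant $1$. Any Gaussian $X\sim\mathcal N(x_0,\sigma^2I)$ with $\sigma^2\ge v/4$ is a mixture of Gaussians of covariance $(v/4)I$. Lemma 3.1 for $s/2$ therefore gives
$$
|\log\mathbb E\tilde w(X)|\le e^{-s^2/12}n\le\iota^8n. \tag{C.8}
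$$
Suppose now that $\sigma^2\ge v/2$ and $q=\mathbb E\|X\|^2\le4$. For $|a|\le1/16$, weighting by $e^{an\|X\|^2}$ produces another isotropic Gaussian, of variance at least $v/4$. By (C.8) and the explicit moment generating function of $\|X\|^2$,
$$
\mathbb E\big[\tilde w(X)e^{an(\|X\|^2-q)}\big]\le e^{\iota^8n+Ca^2n}. \tag{C.9}
$$
Consequently, for $0<h\le1$,
$$
\mathbb E\big[\tilde w(X);\ |\|X\|^2-q|>h\big]\le2e^{\iota^8n-ch^2n}. \tag{C.10}
$$

*Claim 1.* Cut $\mathcal S$ into shells $\{|\|\zeta\|^2-q|\le h\}$ with $\iota^3/2\le h\le\iota^3$. Fix one shell and fix $u$. Up to a factor that does not involve $w$, their contribution to $\int_{\mathcal S}e^{\beta\langle x,\zeta\rangle}dP$ is the integral over the shell of
$$
w(\zeta-\rho u)\,e^{\langle p,\zeta\rangle-\|\zeta\|^2/(2v)},\qquad p=\beta x+\rho u/v,\quad\|p\|\le1.5\beta .
$$
Choose $\sigma$ with $\sigma^4\|p\|^2+n\sigma^2=q$. At $\sigma^2=v/2$ the left side is at most $\frac9{16}+\frac1{2\lambda}<q$, so $\sigma^2\ge v/2$. On the shell, the exponential factor is proportional to the density of $\mathcal N(\sigma^2p,\sigma^2I)$, up to a factor $e^{O(\beta h)}$.

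By (C.8) and (C.10), the integral of $\tilde w$ against this Gaussian over the shell is $e^{O(\iota^8n)}$. Replacing $w$ by $1$ thus changes the contribution by a factor $e^{O(\beta\iota^3)}$. Now sum over the shells and integrate over $u$. The case $x=0$ compares $P(\mathcal S)$ with $P^0(\mathcal S)$, and in particular shows that $Q$ is well defined. Both assertions follow, the second because $P\le\|\varphi\|_\infty^LP^0$.

*Claim 2.* Tilt $P$ by $x\in\mathcal A_2$. Then $\gamma$ and $u$ remain independent. Given $u$, the law of $\zeta$ is $\mathcal N((1-\delta)x+\rho u,vI)$ reweighted by a translate of $w$. The second moment of this Gaussian is
$$
q=(1-\delta)^2\|x\|^2+2(1-\delta)\rho\langle x,u\rangle+\rho^2+nv .
$$
By (F4), $\langle\hat x,u\rangle$ concentrates exponentially fast at $m(\sqrt2\|x\|/t_*)$. When $\|x\|=t_*$, this value is $1/\sqrt2$, and $q$ concentrates at
$$
(1+\delta^2)t_*^2+(1-\delta)b=t_*^2+b=1-\frac1{4\lambda^2}.
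$$
This is the middle of the range defining $\mathcal S$. Elsewhere in $\mathcal A_2$ the limit differs by $O(\lambda^{-3})$.

By (C.8) and (C.10) with $h=1/(8\lambda^2)$, the tilted mass outside $\mathcal S$ is exponentially small in $d$. By (C.9), the tilted fourth moment is bounded. Restriction to $\mathcal S$ therefore changes the mean and covariance by exponentially small amounts, which proves the claim. The same argument applies to $P^0$.

*Claim 3.* Let $\mathbb E_t$ refer to $P^0$ tilted by a vector of norm $t$. Put $r=\|\zeta\|$ and $G_t(r)=r\,m_n(\beta tr)$, and write $\mathcal S=\{r_-\le r\le1\}$. Then
$$
\mathbb E_tG_t=\ell(t)+o(1),\qquad\Psi_0'(t)=\mathbb E_t[G_t\mid r_-\le r\le1].
$$
Since $G_t$ increases in $r$, the laws of $r$ have monotone likelihood ratio in $t$. They are thus stochastically increasing in $t$, also after conditioning on an interval. The proof of Claim 2 gives $\Psi_0'(t_*)=t_*+o(1)$.

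For $t\ge t_*$, comparison with $t_*$ gives $\mathbb P_t(r<r_-\mid r\le1)=o(1)$. Hence
$$
t_*-o(1)\le\Psi_0'(t)\le\mathbb E_t[G_t\mid r\le1]+o(1)\le\ell(t)+o(1).
$$
For $t\le t_*$, comparison gives $\mathbb E_t[r\mathbf 1_{r>1}\mid r\ge r_-]=o(1)$. Hence
$$
t_*+o(1)\ge\Psi_0'(t)\ge\mathbb E_t[G_t\mid r\ge r_-]-o(1)\ge\ell(t)-o(1).
$$
Now apply (C.7). ∎

Write states as $X=(x,x')\in\mathbb R^n\times\mathbb R^{n'}$. On $\mathcal S$ we have $\beta(1-\|\zeta\|^2)/n'\le\frac12$. Conditioning on $\zeta$ and using $m_{n'}(a)\le a/n'$ gives
$$
\|\nabla_{x'}\Lambda_\pi(x,x')\|\le\tfrac12\|x'\|,\qquad0\le\Lambda_\pi(x,x')-\Lambda_Q(x)\le\tfrac14\|x'\|^2 . \tag{C.11}
$$

### C.5 Proof of Theorem 3.1: Sampling the Patterns

Let $\mathcal D=\{(x,x'):\|x\|\le1.4,\ \|x'\|\le1\}$ and $r_0=2K^2\varepsilon$. For $X\in\mathcal D$, let $f_X(\xi)=e^{\beta\langle X,\xi\rangle-\beta\Lambda_\pi(X)}$, so that $\int f_X\,d\pi=1$.

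The measure $Q^0$ is a mixture of uniform measures on spheres of radius $1-O(\lambda^{-2})$. A cap of radius $\lambda^{-1/2}$ around $\hat x$ shows that $e^{\beta\Psi_0(\|x\|)}\ge e^{\beta\|x\|}(C\lambda)^{-d/2}$. Also $\langle X,\xi\rangle\le\|x\|+1/\lambda$ on the support of $\pi$. By Lemma C.2(1) and (C.11), on that support,
$$
f_X\le H:=(C\lambda)^{d/2}.
$$
By Lemma C.2(1) and (F4), every ball of radius $r_0$ has $\pi$-measure at most $e^d\|\varphi\|_\infty^L(Cr_0)^{n-1}$. For large $d$ we have $\varepsilon^{-(n'+1)}\le\lambda^{d/\lambda+2}\le2^d$. This measure is therefore at most
$$
p:=(C_K\varepsilon)^d,
$$
where $C_K$ depends only on $K$. We choose $N=\lfloor e^{-d}/p\rfloor$. Since $\varepsilon\sqrt\lambda\le c_K$, taking $c_K$ small ensures that $N\ge e^{3d}H$ and $N/2\ge(c_K/\varepsilon)^d$.

**Lemma C.3 (Sampling).** With probability $1-o(1)$, we have $|\Xi|\ge N/2$, and throughout $\mathcal D$,
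$$
\|\nabla\Lambda_\Xi-\nabla\Lambda_\pi\|\le e^{-d/2},\qquad\|\nabla^2\Lambda_\Xi-\nabla^2\Lambda_\pi\|\le e^{-d/2}.
$$
Moreover, every softmax weight on $\mathcal D$ is at most $e^{-d}$.

*Proof.* Let $\xi_1,\dots,\xi_N$ be the samples, and fix $X\in\mathcal D$. Put
$$
\bar f_X(\xi)=p^{-1}\int_{B(\xi,r_0)}f_X\,d\pi .
$$
Then $0\le\bar f_X\le H$, and $\int\bar f_X\,d\pi\le1$ by Fubini's theorem. Apply (F3) to $\bar f_X$, and to $f_X$ times each coordinate monomial of degree at most two. Each sample average is within $e^{-d}$ of its mean, except with probability $2\exp(-e^d/4)$.

Let $Y_k=f_X(\xi_k)/H$ if $\xi_k$ is discarded, and $Y_k=0$ otherwise. Let $y_k$ be the conditional mean of $Y_k$ given the earlier samples. Then $Hy_k\le p\sum_{l<k}\bar f_X(\xi_l)$. On the preceding event,
$$
H\sum_ky_k\le2pN^2\le2Ne^{-d}.
$$
Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\sum_{l\le k}(Y_l-2y_l)$ is a supermartingale. Hence $H\sum_kY_k\le5Ne^{-d}$, outside a further event of probability $\exp(-Ne^{-d}/H)$.

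Take a union bound over an $e^{-d}$-net of $\mathcal D$, which has $e^{O(d^2)}$ points. Moving $X$ by $e^{-d}$ changes $f_X$ by a factor $1+O(\beta e^{-d})$. Thus, uniformly on $\mathcal D$, the measures $N^{-1}\sum_{\xi\in\Xi}f_X(\xi)\delta_\xi$ and $f_X\pi$ have coordinate moments of degree at most two that agree up to $O(\beta e^{-d})$.

This gives the two derivative bounds. Taking $X=0$ gives $|\Xi|\ge N/2$. Each softmax weight is at most $2H/N\le e^{-d}$. ∎

### C.6 Proof of Theorem 3.1: Retrieval

Lemma C.3 gives the size of $\Xi$ and the third claim of the theorem. The separation holds by construction. It remains to analyze $\mathcal T=(\mathcal T_1,\mathcal T_2)$, with components in $\mathbb R^n$ and $\mathbb R^{n'}$.

**Lemma C.4 (One Update).** Let $X=(x,x')\in\mathcal D$.

(a) $\|\mathcal T_2(X)\|\le\frac12\|x'\|+e^{-d/2}$.

(b) If $|\|x\|-t_*|\le c_1$ and $\|x'\|\le c_1$, then $\mathcal T_1(X)=a\hat x+O(\|x'\|+\iota)$ for some $a$ with $|a-t_*|\le(1-\delta/2)|\|x\|-t_*|$.

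(c) If $x\in\mathcal A_1$ and $\|x'\|\le\lambda^{-3}$, then $\mathcal T_1(X)=F(x)+O(\|x'\|)+o(1)$.

(d) If $x\in\mathcal A_1$ and $\|x'\|\le2e^{-d/2}$, then the Jacobian of $\mathcal T$ is within $o(1)$ of a block-diagonal matrix. The first block is the Jacobian of $F$, and the second has norm at most $\frac12$.

*Proof.* By Lemma C.3, it suffices to study $\nabla\Lambda_\pi$. Part (a) follows from (C.11). For (b) and (c), we use the convexity of $\Psi=\Lambda_\pi(\cdot,x')$. For every unit vector $u$ and $h>0$,
$$
\langle\nabla\Psi(x),u\rangle\le\frac{\Psi(x+hu)-\Psi(x)}h. \tag{C.12}
$$

For (b), take $h=\|x'\|+\iota$. By Lemma C.2(1) and (C.11), $\Psi$ is within $h^2$ of $\Psi_0(\|\cdot\|)$. If $u\perp x$, then $\|x+hu\|-\|x\|\le h^2$, so (C.12) is at most $3h$. Taking $u=\pm\hat x$ gives
$$
\Psi_0'(\|x\|-h)-2h\le\langle\nabla\Psi(x),\hat x\rangle\le\Psi_0'(\|x\|+h)+2h .
$$
Lemma C.2(3) now yields (b).

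For (c), the case $x'=0$ is Lemma C.2(2). Otherwise take $h=\|x'\|$. On $\mathcal A_2$ we have $\|\nabla^2\Lambda_Q\|\le2$, so by (C.11) the right side of (C.12) is at most $\langle\nabla\Lambda_Q(x),u\rangle+2h$. This holds for every $u$, which gives (c).

For (d), at $x'=0$ the vector $u'$ is uniform and independent of $\zeta$ under the tilt. The Hessian of $\Lambda_\pi$ is then block diagonal, with blocks $\nabla^2\Lambda_Q(x)$ and $\frac\beta{n'}\mathbb E(1-\|\zeta\|^2)I$. Since $\pi$ is supported on the unit sphere, this Hessian is $O(\beta^2)$-Lipschitz in $X$. Now apply Lemma C.2(2). ∎

Fix a pattern $\xi=(\zeta,\xi')\in\Xi$. Almost surely $\zeta=\gamma+\rho u$ with $w(\gamma)>0$. Let $y$ be the corresponding anchor. The quantities $\|y-\zeta\|$, $\|\hat y-y\|$, $\|\xi'\|$ and $1-t_*$ are all $O(1/\lambda)=O(\varepsilon)$.

Let $X_k=(x_k,x_k')$ be a trajectory starting in $B(\xi,K\varepsilon)$. It stays in $\mathcal D$, because $\mathcal T$ takes values in the unit ball. Put
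$$
h_k=|\|x_k\|-t_*|,\qquad D_k=\|\hat x_k-\hat y\|.
$$
Then $h_0$, $D_0$ and $\|x_0'\|$ are $O(K\varepsilon)$, and
$$
\|X_k-\xi\|\le h_k+D_k+\|x_k'\|+O(\varepsilon). \tag{C.13}
$$

**Step 1: The state reaches the attracting sphere.** By (a), $\|x_k'\|\le2^{-k}\|x_0'\|+2e^{-d/2}$. By (b),
$$
h_{k+1}\le(1-\delta/2)h_k+O(\|x_k'\|+\iota),\qquad D_{k+1}\le D_k+O(\|x_k'\|+\iota).
$$
By induction, (b) applies at every step, and
$$
h_k\le(1-\delta/2)^kO(K\varepsilon)+O(\lambda\iota).
$$
Let $k_1=\lceil\lambda^2\rceil$. For $k\le k_1$ we have $D_k=O(K\varepsilon+\lambda^2\iota)=O(K\varepsilon)$. For all $k\ge k_1$ we have $x_k\in\mathcal A_1$ and $\|x_k'\|\le\lambda^{-3}$.

**Step 2: The direction approaches the anchor.** Let $x\in\mathcal A_1$ satisfy $D=\|\hat x-\hat y\|\le K^{4/3}\varepsilon$. We claim that
$$
\|\widehat{F(x)}-\hat y\|\le(1-\kappa/2)D+O(\kappa\varepsilon). \tag{C.14}
$$
We have $\|x-y\|=D+O(\varepsilon)\le K^{3/2}\varepsilon$. By Lemma C.1, the vector $g=\nabla V(x)$ satisfies
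$$
\|g\|=O(\kappa(D+\varepsilon)),\qquad\langle g,y-x\rangle\ge\kappa\|x-y\|^2-O(\kappa\varepsilon)\|x-y\|.
$$
Let $\Pi$ be the orthogonal projection onto $x^\perp$. Since $D^2\le\varepsilon$,
$$
\Pi\hat y=\hat y-\hat x+\tfrac12D^2\hat x=y-x+O(\varepsilon).
$$
Hence $\langle\Pi g,\hat y\rangle\ge\kappa D^2-O(\kappa\varepsilon(D+\varepsilon))$. Also
$$
\widehat{F(x)}=\hat x+\frac{\Pi g}{\ell(\|x\|)}+O(\|g\|^2),\qquad\tfrac12\le\ell(\|x\|)\le1 .
$$
If $D\ge C\varepsilon$ for a large absolute $C$, these estimates give
$$
\|\widehat{F(x)}-\hat y\|^2\le D^2-\tfrac32\kappa D^2+O(\kappa^2D^2)\le(1-\kappa)D^2 .
$$
If $D<C\varepsilon$, the direction moves by $O(\kappa\varepsilon)$. In both cases (C.14) holds.

By (c) and (C.14), for $k\ge k_1$ and as long as $D_k\le K^{4/3}\varepsilon$,
$$
D_{k+1}\le(1-\kappa/2)D_k+O(\kappa\varepsilon+2^{-k}).
$$
For $K\ge K_0$, induction shows that the condition persists and that
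$$
D_k\le(1-\kappa/2)^{k-k_1}O(K\varepsilon)+O(\varepsilon).
$$
We have $k_1+2\kappa^{-1}\log K\le e^{s^2}\le\exp(1/(\lambda\varepsilon^2))$. With (C.13), this proves the second claim of the theorem.

**Step 3: There is a single limit.** Convexity of $\Lambda_\Xi$ gives $E(\mathcal T(X))\le E(X)-\frac12\|\mathcal T(X)-X\|^2$. Hence every limit point of the trajectory is a fixed point. By Steps 1 and 2, every limit point lies in
$$
\mathcal R=\{(x,x'):\ x\in\mathcal A_1,\ \|x-y\|\le C\varepsilon,\ \|x'\|\le2e^{-d/2}\}.
$$
This set does not depend on the starting point. It remains to show that it contains at most one fixed point.

Let $X=(x,x')$ and $\tilde X=(\tilde x,\tilde x')$ be fixed points in $\mathcal R$. Join $x$ to $\tilde x$ inside $\mathcal A_1$ by a radial segment and a circular arc, of total length at most $3\|x-\tilde x\|$. Then join $x'$ to $\tilde x'$ by a segment. Integrating (d) along this path gives
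$$
\|x'-\tilde x'\|\le\tfrac12\|x'-\tilde x'\|+o(1)\|X-\tilde X\|,\qquad x-\tilde x=F(x)-F(\tilde x)+o(1)\|X-\tilde X\|.
$$
The first relation gives $\|x'-\tilde x'\|=o(1)\|x-\tilde x\|$.

Write $\psi=\psi(\|x\|)$ and $\tilde\psi=\psi(\|\tilde x\|)$. By (c) and Lemma C.1, $(1-\psi)x=\nabla V(x)+o(1)=O(\kappa\varepsilon)$, and likewise for $\tilde x$. Since $\psi(\cdot)$ is decreasing,
$$
\langle\psi x-\tilde\psi\tilde x,\,x-\tilde x\rangle=\frac{\psi+\tilde\psi}2\|x-\tilde x\|^2+\frac{\psi-\tilde\psi}2\big(\|x\|^2-\|\tilde x\|^2\big)\le(1+O(\kappa\varepsilon))\|x-\tilde x\|^2 .
$$
Lemma C.1 also gives $\langle\nabla V(x)-\nabla V(\tilde x),x-\tilde x\rangle\le-\kappa\|x-\tilde x\|^2$. Therefore
$$
\|x-\tilde x\|^2\le\big(1-\kappa+O(\kappa\varepsilon)+o(1)\big)\|x-\tilde x\|^2 .
$$
The factor on the right is below $1$, so $x=\tilde x$, and hence $X=\tilde X$.

All trajectories from $B(\xi,K\varepsilon)$ thus converge to one fixed point, which lies in $B(\xi,C_0\varepsilon)$ by the second claim. Every estimate above is uniform over $\xi\in\Xi$. This proves the first claim and completes the proof of Theorem 3.1. ∎
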